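# The price of unknown transition probabilities in optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite Markov chain with observable states and unknown law is to be stopped at the least expected sum of positive running costs and a non-negative terminal cost. We ask how much is lost, in the worst case over such models, by not knowing the law. If the running cost is constant and the states are independent draws from an unknown distribution, one explicit policy pays at most $1.4776\ldots$ times the cost of an informed decision maker, and this factor is optimal. It is the exact minimax ratio in the classical search for the lowest price with additive search cost, with or without recall. For arbitrary chains with terminal costs in $[0,D]$, the worst minimax regret is $D/2$, and we find the sharp bound on the Bayes cost in terms of the informed cost. For arbitrary chains started from their cost-weighted equilibrium, one policy is within a factor $e$ of the informed cost, while no factor below $2.588$ holds for all models. None of these constants depends on the number of states.

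**Keywords:** optimal stopping, unknown transition matrix, minimax regret, sequential search, value of information, prophet inequality

## 1. Introduction

We study the stopping of a Markov chain whose states are seen but whose law is not known. Each step has a running cost, stopping has a terminal cost, there is no discounting, and only one trajectory is available. The question is how much more one must pay than a decision maker who knows the law, and which policy keeps the excess smallest.

The model comes from Horiguchi and Piunovskiy (2013). Following the Bayesian theory of Martin (1967) and Rieder (1975), they derived its Bellman equation and solved a game with two states. They also noted that a player who minimizes the worst expected cost gives up at once. Comparison with the informed cost removes this degeneracy.

With independent states, the model is the search for the lowest price under an unknown distribution: Rothschild (1974). Schlag and Zapechelnyuk (2021) found robust rules for discounted search with recall, with performance judged after every history; two-point distributions are their worst cases. They describe the ex ante version of their problem as unsolved beyond two periods. Our criterion is ex ante, with an additive cost in place of discounting.

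Another benchmark is the prophet, who sees the whole trajectory. For known distributions and costly observations, see Jones (1990), Samuel-Cahn (1992), Harten, Meyerthole and Schmitz (1997), and Kösters (2004). For maximization under an unknown distribution, see Correa et al. (2019).

In minimization with recall, Chawla et al. (2020) pay at most $e/(e-1)$ times the prophet's cost on any price sequence. Without recall the ratio is unbounded in general: Correa, Gergatsouli and Ziliotto (2025). With a deadline in place of a running cost, it is unbounded even for independent draws from a known distribution; see Livanos and Mehta (2022).

Section 2 states the problem, and Section 3 introduces threshold policies driven by a random clock. In Section 4 we prove that, for linear thresholds, every search problem is an exact mixture of two-state games. This yields the optimal ratio $1.4776\ldots$ to the informed cost, the optimal regret $0.2905\ldots D$ for prices in $[0,D]$, and the optimal ratio $e/(e-1)$ to the prophet's cost without recall. Section 5 treats arbitrary matrices. For an arbitrary start the bounds are sharp. For a start in equilibrium we place the best ratio between $2.588$ and $e$, but do not determine it. Section 6 contains examples.

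We have not found the mixture representation or these minimax results in the literature. Three tools are borrowed. The random slope in Theorem 1(c) is the ski-rental distribution of Karlin et al. (1994). The geometric grid in Theorem 3 is that of randomized online bidding, Chrobak et al. (2008). The descending martingales in Section 5 are of the kind used by Hill and Kertz (1983). No novelty is claimed for the prophet inequality to which Theorem 2 reduces when the law is known.

## 2. Problem statement

Let $S$ be a finite state space. In state $i$, one more step costs $c(i)>0$ and stopping costs $C(i)\ge0$. We call $C(i)$ the *price*. An unknown parameter $\eta$ determines the transition matrix $Q^\eta$ and the initial distribution $\nu^\eta$ of the observed chain $x_0,x_1,\ldots$.

A policy $\pi$ is a randomized stopping time $\tau$ of this chain. It may depend on $S,c,C$, but not on $\eta$. Its cost is

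$$W(\pi,\eta)=E^\eta\Big[\sum_{t=0}^{\tau-1}c(x_t)+C(x_\tau)\Big],$$

which is infinite if $\tau=\infty$ with positive probability. The *informed cost* and the *prophet's cost* are

$$V^\eta=\inf_\pi W(\pi,\eta),\qquad U^\eta=E^\eta\min_{n\ge0}\Big[\sum_{t=0}^{n-1}c(x_t)+C(x_n)\Big].$$

Clearly $U^\eta\le V^\eta$. For a prior $F$ on $\eta$, the Bayes cost and the mean informed cost are

$$B(F)=\inf_\pi\int W(\pi,\eta)F(d\eta),\qquad I(F)=\int V^\eta F(d\eta).$$

We look for a single policy satisfying

$$W(\pi,\eta)\le KV^\eta+b\quad\text{for all }\eta. \tag{1}$$

This implies

$$B(F)\le KI(F)+b\quad\text{for all }F. \tag{2}$$

Upper bounds will be proved in the stronger form (1), and lower bounds will apply even to (2). A constant is called optimal if it cannot be lowered for all models of the class under discussion. A particular triple $(S,c,C)$ may admit a smaller one.

## 3. Random clock approach

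Let the decision maker generate independent exponential variables $\xi_0,\xi_1,\ldots$ with mean one, and put

$$T_0=0,\qquad T_{n+1}=T_n+c(x_n)\xi_n .$$

The process equal to $x_n$ on $[T_n,T_{n+1})$ is a continuous-time Markov chain with jump rates

$$Q^\eta_{ij}/c(i),\qquad j\ne i. \tag{3}$$

Let $X_s$ be its price at time $s$, and let

$$Z_t=\min_{s\ge0}\,(s+X_{t+s}).$$

A *threshold* is a right-continuous function $\theta:[0,\infty)\to[0,\infty]$. It may be random, independently of the chain and the clock. The associated policy $\pi^\theta$ draws $\xi_n$ at step $n$ and stops if $C(x_n)\le\theta(s)$ for some $s\in[T_n,T_{n+1})$. This decision does not involve $x_{n+1}$. Put

$$\sigma=\inf\{s\ge0:\ X_s\le\theta(s)\}.$$

When $\sigma$ is finite, the infimum is attained and $T_\tau\le\sigma<T_{\tau+1}$.

**Lemma 1** *(a) If $\sigma<\infty$ almost surely, then $W(\pi^\theta,\eta)=E^\eta[\sigma+X_\sigma]$.*

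*(b) $E^\eta Z_0\le U^\eta$.*

*Proof.* (a) We have $X_\sigma=C(x_\tau)$. Let $r_n=\inf\{s\ge0: C(x_n)\le\theta(T_n+s)\}$. On $\{\tau\ge n\}$, step $n$ contributes $\min\{r_n,c(x_n)\xi_n\}$ to $\sigma$, and it contributes $c(x_n)1\{c(x_n)\xi_n\le r_n\}$ to the running cost. The variable $\xi_n$ is independent of $(1\{\tau\ge n\},x_n,r_n)$. Hence both contributions have conditional mean $c(x_n)(1-e^{-r_n/c(x_n)})$. Sum over $n$.

(b) We have $Z_0=\min_n[T_n+C(x_n)]$. Given the whole trajectory of the chain, $T_n$ has mean $\sum_{t<n}c(x_t)$. It remains to bound the minimum by its term at the prophet's index. ∎

## 4. Reduction to the two-state game

**Assumption 1** *The running cost is a constant $c$, and for each $\eta$ there is $\varepsilon^\eta>0$ such that $Q^\eta_{ij}=\varepsilon^\eta\nu^\eta(j)$ whenever $j\ne i$.*

For $\varepsilon^\eta=1$ the states are independent. For $\varepsilon^\eta<1$ each state persists for a random time and is then redrawn. Both $\nu^\eta$ and $\varepsilon^\eta$ are unknown.

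Consider first the game of Horiguchi and Piunovskiy in continuous time. The price is 1 and drops to 0 after an exponential time of rate $m\ge0$. Waiting costs 1 per unit of time. A player who gives up at time $\alpha$, an informed player and a prophet pay, respectively,

$$w_\alpha(m)=\frac{1-e^{-\alpha m}}m+e^{-\alpha m},\qquad v(m)=\min\Big\{1,\frac1m\Big\},\qquad u(m)=\frac{1-e^{-m}}m .$$

The values at $m=0$ are $1+\alpha$, $1$ and $1$.

For $\alpha>0$, let $\pi_\alpha$ be the policy with threshold $\theta(s)=s/\alpha$. It stops at the first $n$ such that

$$\alpha\,C(x_n)<c\,(\xi_0+\dots+\xi_n). \tag{4}$$

**Lemma 2** *Under Assumption 1, for each $\eta$ there is a measure $\rho$ on $[0,\infty)$, of total mass $E^\eta C(x_0)$, such that*

$$W(\pi_\alpha,\eta)=\int w_\alpha\,d\rho\quad\text{for all }\alpha>0,\qquad V^\eta=\int v\,d\rho,\qquad E^\eta Z_0=\int u\,d\rho .$$

*Proof.* We omit $\eta$. Let $G$ be the distribution function of $C(x_0)$, let $\lambda=\varepsilon/c$, and put

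$$\Lambda(z)=\lambda\int_0^zG(y)\,dy=\lambda E(z-X_0)^+,\qquad L(g)=\int_0^\infty(1-G(z))\,g(\Lambda(z))\,dz .$$

We express each of the three costs as $L(g)$ and then decompose $L$.

*The cost of $\pi_\alpha$.* By (3), $X$ has the law of a process whose value is redrawn from $G$ at the epochs $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. Put $t_0=0$, and let $X^{(k)}$ be the value on $[t_{k-1},t_k)$. The points $(t_k,X^{(k)})$ form a Poisson process with intensity $\lambda\,dt\,dG$.

Call a point acceptable if $\alpha X^{(k)}<t_k$. The time $\sigma$ falls in the interval $[t_{k-1},t_k)$ of the first acceptable point. The mean number of acceptable points with $t_k\le\alpha z$ is $\alpha\Lambda(z)$. The event $\{\sigma>\alpha z\}$ means that there are none, and that the price of the first point after time $\alpha z$ exceeds $z$. These conditions are independent, so

$$E\sigma=\alpha\int_0^\infty(1-G(z))e^{-\alpha\Lambda(z)}dz. \tag{5}$$

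Next, $\lambda E[X_0;X_0<z]=z\Lambda'(z)-\Lambda(z)$ for almost all $z$. Integrating over the time $\alpha z$ of the first acceptable point, and then by parts, gives

$$EX_\sigma=\alpha\int_0^\infty(z\Lambda'-\Lambda)e^{-\alpha\Lambda}dz=\int_0^\infty(1-\alpha\Lambda)e^{-\alpha\Lambda}dz .$$

All these integrals converge absolutely, since $\Lambda$ grows linearly. We may insert the factor $1-G$ in the last one, because

$$\int_0^\infty G\,(1-\alpha\Lambda)e^{-\alpha\Lambda}dz=\frac1\lambda\int_0^\infty(1-\alpha\ell)e^{-\alpha\ell}d\ell=0 .$$

Together with (5) and Lemma 1(a), this gives

$$W(\pi_\alpha,\eta)=L(g_\alpha),\qquad g_\alpha(\ell)=(1+\alpha-\alpha\ell)e^{-\alpha\ell}. \tag{6}$$

*The informed cost.* Define $z_1$ by $\Lambda(z_1)=1$, and let $f=\min\{C,z_1\}$. Then $Ef(x_0)=z_1-c/\varepsilon$, whence

$$c+Qf(i)-f(i)=\varepsilon\,(z_1-f(i))\ge0 .$$

So $cn+f(x_n)$ is a submartingale with bounded increments. It is a martingale until the first time at which $C(x_n)\le z_1$, and this time has finite mean. Every policy of finite cost has $E\tau<\infty$. Optional stopping therefore gives

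$$V=Ef(x_0)=L(1_{[0,1]}). \tag{7}$$

*The mean of $Z_0$.* The event $\{Z_0>z\}$ means that $X^{(1)}>z$ and that $t_k+X^{(k+1)}>z$ for all $k\ge1$. Its probability is $(1-G(z))e^{-\Lambda(z)}$. Hence

$$EZ_0=L(e^{-\ell}). \tag{8}$$

*Decomposition of $L$.* Let $z_0=\inf\{z:G(z)>0\}$. The function $\Lambda$ vanishes on $[0,z_0]$ and is strictly increasing afterwards, with inverse $z(\ell)$. Substitution gives

$$L(g)=z_0\,g(0)+\int_0^\infty g(\ell)\varphi(\ell)\,d\ell,\qquad \varphi(\ell)=\frac{1-G(z(\ell))}{\lambda G(z(\ell))}.$$

The function $\varphi$ is right-continuous and non-increasing, and it tends to zero. Thus $\varphi(\ell)=\mu((\ell,\infty))$ for a measure $\mu$ on $(0,\infty)$. Let $\rho$ have an atom of mass $z_0$ at zero and equal $m\,\mu(dm)$ elsewhere. By Fubini's theorem,

$$L(g)=\int\bar g\,d\rho,\qquad \bar g(m)=\frac1m\int_0^mg(\ell)\,d\ell,\qquad \bar g(0)=g(0).$$

For the functions in (6), (7) and (8), the averages $\bar g$ are $w_\alpha$, $v$ and $u$. The choice $g=1$ gives the total mass. ∎

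Let $\alpha^*=0.4776\ldots$ be the positive root of $\alpha^2e^{1+\alpha}=1$, and put $K^*=1+\alpha^*$.

**Theorem 1** *Let Assumption 1 hold.*

*(a) $W(\pi_{\alpha^*},\eta)\le K^*V^\eta$ for all $\eta$.*

*(b) For $1\le K\le K^*$, the equation*

$$1+\alpha-K=\sup_{m\ge1}\Big[w_\alpha(m)-\frac Km\Big] \tag{9}$$

*has a unique positive root $\alpha$. Put $b(K)=1+\alpha-K$. If $C\le D$, then*

$$W(\pi_\alpha,\eta)\le KV^\eta+b(K)D\quad\text{for all }\eta .$$

*Here $b(K^*)=0$ and $b(1)=0.2905\ldots$.*

*(c) Let $\pi$ draw $\alpha$ from the density $e^\alpha/(e-1)$ on $(0,1)$ and then follow $\pi_\alpha$. Then $W(\pi,\eta)\le\frac e{e-1}U^\eta$ for all $\eta$.*

*(d) The constants $K^*$, $b(K)$ and $e/(e-1)$ are optimal, already for independent observations with two states and $c\to0$. The first two are optimal even in (2), for two-point priors.*

*Proof.* (a) For every $\alpha>0$,

$$w_\alpha(m)\le1+\alpha,\qquad m\,w_\alpha(m)=1+(m-1)e^{-\alpha m}\le1+\frac{e^{-1-\alpha}}\alpha . \tag{10}$$

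The second inequality is an equality at $m=1+1/\alpha$. For $\alpha=\alpha^*$ both bounds equal $K^*$. Thus $w_{\alpha^*}\le K^*v$, and Lemma 2 applies.

(b) For $m\ge1$, the function $w_\alpha(m)$ is convex and non-increasing in $\alpha$. So the right-hand side of (9), which is finite, is continuous and non-increasing on $(0,\infty)$. As $\alpha\downarrow0$ it tends to 1, while the left-hand side tends to $1-K\le0$. At $\alpha^*$ it is at most $K^*-K$, by (10). Hence the root exists, is unique, and lies in $(0,\alpha^*]$.

Letting $m\to\infty$ in (9) shows that $b(K)\ge0$. Since $\alpha\le\alpha^*$, it follows that $b(K^*)=0$. We have $w_\alpha\le Kv+b(K)$, by (10) for $m\le1$ and by (9) for $m\ge1$. Integrate against $\rho$, whose mass is at most $D$.

For $K=1$, the supremum is attained at $m=1+1/r$, where $r>0$ satisfies $\alpha=r^2/(1+r)$. It equals $e^{-r}/(1+r)$. So $r^2e^r=1$, which gives $r=0.7034\ldots$ and $b(1)=0.2905\ldots$.

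(c) Direct integration gives $\int_0^1w_\alpha(m)e^\alpha d\alpha=e\,u(m)$. By Lemma 2, $W(\pi,\eta)=\frac e{e-1}E^\eta Z_0$. Apply Lemma 1(b).

(d) By scaling, take $D=1$. Let the prices be independent, equal to 1 with probability $q=1-mc$ and to 0 otherwise. A policy may be assumed to stop at price 0. It is then described by the step $n$, possibly random or infinite, at which it stops if only price 1 has been seen. For non-random $n$, put $a=nc$. The cost is $1+a$ if $m=0$, and

$$q\Big[\frac1m+\Big(1-\frac1m\Big)q^{a/c}\Big]\quad\text{if }m>0 .$$

For fixed $m$, this tends to $w_a(m)$ uniformly in $a$ as $c\to0$, and the informed cost tends to $v(m)$.

Let $\alpha$ solve (9). The expression under the supremum is non-positive at $m=1$ and tends to zero at infinity. It is non-negative at $m=1+1/\alpha$, by (10) and $\alpha\le\alpha^*$. So the supremum is attained at some finite $m^*>1$.

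Let $F$ give weight $\gamma$ to $m^*$ and weight $1-\gamma$ to $m=0$, where

$$1-\gamma=\gamma(m^*-1)e^{-\alpha m^*}.$$

The convex function $a\mapsto(1-\gamma)(1+a)+\gamma w_a(m^*)$ then has its minimum at $a=\alpha$. Randomizing $n$ cannot lower the Bayes cost. Consequently, as $c\to0$,

$$I(F)\to1-\gamma+\frac\gamma{m^*},\qquad B(F)\to K\Big(1-\gamma+\frac\gamma{m^*}\Big)+b(K).$$

Thus $b(K)$ is optimal, and the case $K=K^*$ shows that $K^*$ is optimal.

Finally, take $m=1$. The cost of waiting for price 0 tends in law to an exponential variable with mean one. So $U^\eta\to1-1/e$, while $V^\eta\to1$. ∎

REMARK 1 *Stop at once with probability $1/e$, and otherwise use the policy of part (c). If $C\le D$, this gives $W(\pi,\eta)\le U^\eta+D/e$. Thus, for independent identically distributed prices, the constant $1/e$ of Jones (1990) and Samuel-Cahn (1992) is achieved without knowing the distribution.*

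## 5. General transition matrices

We now drop Assumption 1. The lower bounds of this section come from one family of models.

Fix integers $2\le h_1\le\dots\le h_N$ and a constant running cost $c\in(0,1]$. The states are:

- the *rungs* $k=1,\ldots,N$, with price $h_k$;
- the pairs $(k,j)$, where $k<N$ and $1\le j<h_k$, with price $j$;
- a state $o$ with price 0, also written $(k,0)$.

Define an auxiliary transition matrix $R$ as follows. A rung $k<N$ leads to $(k,h_k-1)$, rung $N$ leads to $o$, and $o$ leads to rung 1. From $(k,j)$ with $j\ge1$, the chain moves to rung $k+1$ with probability $1/(h_{k+1}-j+1)$, and to $(k,j-1)$ otherwise.

We call a passage through the states $(k,\cdot)$ a *descent*. A descent now at price $j$ reaches price $l$, where $0\le l\le j$, with probability

$$\frac{h_{k+1}-j}{h_{k+1}-l}. \tag{11}$$

Put $d(k)=1$ for rungs $k<N$, put $d(N)=h_N$, and put $d(i)=c$ for all other states. A step of a descent preserves the mean price. Therefore

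$$C(i)\le d(i)+RC(i)\quad\text{for all }i. \tag{12}$$

Along an $R$-path stopped at $o$, add to the price of each state the sum of $d(k)$ over the rungs already left. Let $Y$ be the least of these totals, and let $J(i)$ be the mean of $Y$ for the path started at $i$.

**Lemma 3** *(a) For every state $i$ there is a prior $F$, under which the chain starts at $i$, such that*

$$B(F)=C(i),\qquad I(F)\le J(i)+c|S| .$$

*(b) Let $\kappa$ be the distribution proportional to $d(i)$ times the probability that the $R$-path from rung 1 to $o$ visits $i$. There is a prior $F$, under which each $\nu^\eta$ is stationary for $Q^\eta$, such that*

$$B(F)=\sum_i\kappa(i)C(i),\qquad I(F)\le\sum_i\kappa(i)J(i)+c|S| .$$

*Proof.* (a) Let $\eta$ be a random map $S\to S$ whose values $\eta(j)$ are drawn independently from the corresponding rows of $R$. Denote its law by $F_0$. Under $Q^\eta$, the chain moves from $j$ to $\eta(j)$ with probability $c/d(j)$ and otherwise stays at $j$. A complete visit to $j$ thus costs $d(j)$ on average. Take $F=F_0$.

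Before $o$ is reached, no state is entered twice, and the holding probabilities do not depend on $\eta$. After averaging over $\eta$, the observed process up to that time is therefore a Markov chain which, from $j$, makes an $R$-transition with probability $c/d(j)$. By (12), $cn+C(x_n)$ is a submartingale until $o$ is reached. This time has finite mean, and continuing beyond it is useless. Hence stopping at once is optimal, and $B(F)=C(i)$.

An informed decision maker knows the order in which the states will appear, and can stop on entering the state that attains $Y$. The states other than rungs add at most $c|S|$ to the cost.

(b) Each map $\eta$ has exactly one cycle, formed by its path from rung 1 to $o$. Let $H(\eta)$ be the sum of $d$ over this cycle. Put $\nu^\eta(i)=d(i)/H(\eta)$ on the cycle and $\nu^\eta(i)=0$ off it. This distribution is stationary for $Q^\eta$.

Take $F(\eta)$ proportional to $H(\eta)F_0(\eta)$. The joint law of $(\eta,x_0)$ is then proportional to

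$$F_0(\eta)\,d(i)\,1\{i\text{ lies on the cycle of }\eta\}.$$

Thus $x_0$ has law $\kappa$. Order the states as $1,(1,h_1-1),\ldots,(1,1),2,\ldots,N,o$. Whether $i$ lies on the cycle depends only on the values of $\eta$ before $i$. The path from $i$ to $o$ depends only on the remaining values. Given $x_0=i$, this path therefore has the same law as in (a), and the same argument applies. ∎

The next theorem places no condition on $Q^\eta$ or $\nu^\eta$, and the running cost may depend on the state.

**Theorem 2** *Suppose that $C\le D$, where $D>0$.*

*(a) For every $K>0$ there is a policy $\pi$ such that*

$$W(\pi,\eta)\le KU^\eta+\frac D{2K}\le KV^\eta+\frac D{2K}\quad\text{for all }\eta. \tag{13}$$

*Consequently, $B(F)\le\sqrt{2D\,I(F)}$ for every prior.*

*(b) For every $y\in(0,D]$ there is a sequence of models and priors, each with a constant running cost and a known initial state, such that $B(F)\to y$ and $I(F)\to y^2/(2D)$. Hence $D/(2K)$ is optimal for every $K\ge1$. In particular, the supremum of the minimax regret over all models is $D/2$.*

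*Proof.* (a) Let $\zeta$ be uniform on $(0,D/K)$. Put $\theta(s)=\zeta-s$ for $s<\zeta$ and $\theta(s)=\infty$ afterwards. Then $\sigma+X_\sigma\le\zeta+D$ always. If $Z_0<\zeta$, then $\sigma<\zeta$ and $\sigma+X_\sigma\le\zeta$. By Lemma 1,

$$W(\pi^\theta,\eta)\le E\zeta+D\,P^\eta(Z_0\ge\zeta)\le\frac D{2K}+KU^\eta .$$

Integrate against $F$ and minimize over $K$ to obtain the second claim.

(b) In Lemma 3(a), take $h_k\equiv n$, $N=n+1$ and $c=1/|S|$. Start at $(1,r)$, where $1\le r<n$. Then $Y$ is an integer not exceeding $r$.

For an integer $0\le z<r$, the event $\{Y>z\}$ means that, for each $i=0,\ldots,z$, descent number $i+1$ fails to reach price $z-i$. By (11),

$$P(Y>z)=\frac{r-z}{n-z}\prod_{i=1}^z\frac{n-z+i-1}{n-z+i}=\frac{r-z}n .$$

So $B(F)=r$ and $I(F)\le r(r+1)/(2n)+1$.

Multiply all costs by $D/n$, and let $n\to\infty$ with $r/n\to y/D$. Then $B(F)\to y$ and $\limsup I(F)\le y^2/(2D)$. Part (a) supplies the matching lower limit. For $y=D/K$ we obtain $B(F)-KI(F)\to D/(2K)$. ∎

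REMARK 2 *If all prices lie in $[C_{\min},C_{\max}]$ with $0<C_{\min}<C_{\max}$, the optimal ratio to the informed cost is*

$$K=\tfrac12\Big(1+\sqrt{2C_{\max}/C_{\min}-1}\Big).$$

*Indeed, apply Theorem 2 to $C-C_{\min}$ with $D=C_{\max}-C_{\min}$. This $K$ solves $(K-1)C_{\min}=D/(2K)$, so the additive term cancels.*

By Remark 2, no constant ratio holds for an arbitrary start. This changes if the system has been running for a long time before the observations begin.

**Assumption 2** *For each $\eta$, the measure $\nu^\eta(i)/c(i)$ is invariant for $Q^\eta$.*

For a constant running cost this says that the chain is stationary. No irreducibility or rate of mixing is required.

**Theorem 3** *Let Assumption 2 hold.*

*(a) Let $\zeta$ be uniform on $(0,1)$, and put $s_k=e^{k+\zeta}$ for $k\in\mathbb Z$. Let $\theta(0)=0$ and $\theta(s)=s_k-s$ for $s_{k-1}\le s<s_k$. Then*

$$W(\pi^\theta,\eta)\le e\,U^\eta\le e\,V^\eta\quad\text{for all }\eta .$$

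*In particular, $B(F)\le e\,I(F)$ for every prior.*

*(b) Over models with a constant running cost, the supremum of $B(F)/I(F)$ is at least*

$$\frac1{2\ln2-1}=2.588\ldots$$

*Proof.* (a) By (3) and Assumption 2, the process $X$ is stationary. So each $Z_t$ has the law of $Z_0$. The time $\sigma$ is finite because $\theta$ is unbounded.

If $\sigma=0$, then $X_\sigma=0$. If $s_{k-1}\le\sigma<s_k$, then $\sigma+X_\sigma\le s_k$. Put $y_k=s_k-s_{k-1}$. Since $s_k=\sum_{j\le k}y_j$ and $y_{j+1}=ey_j$, in both cases

$$\sigma+X_\sigma\le e\sum_{j\in\mathbb Z}y_j\,1\{\sigma\ge s_j\}.$$

If $Z_{s_{j-1}}<y_j$, then some $s\ge s_{j-1}$ satisfies $s+X_s<s_j$, and so $\sigma<s_j$. Hence, given $\zeta$, the probability of $\{\sigma\ge s_j\}$ is at most $\psi(y_j)$, where $\psi(y)=P^\eta(Z_0\ge y)$. Now $y_j=(1-e^{-1})e^{j+\zeta}$, and Lemma 1 gives

$$W(\pi^\theta,\eta)\le e\sum_j\int_0^1y_j\psi(y_j)\,d\zeta=e\int_0^\infty\psi(y)\,dy=e\,E^\eta Z_0\le e\,U^\eta .$$

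(b) In Lemma 3(b), give the rungs the prices $2,3,\ldots,n$, and label each rung by its price $h$. By (11), the descent after rung $h$ leads to rung $h+1$ with probability $(h-1)/(h+1)$. So rung $h$ is visited with probability $2/(h(h-1))$. As $c\to0$ with $n$ fixed, $\kappa$ concentrates on the rungs, with weights proportional to

$$a_h=\frac2{h(h-1)}\quad(2\le h<n),\qquad a_n=\frac2{n-1}.$$

Start at a rung $h\le n/2$, and let $0\le z<h$ be an integer. The $i$-th descent begins at price $h+i-2$ and leads to rung $h+i$ or to $o$. The event $\{Y>z\}$ means that it fails to reach price $z-i$, for each $i=1,\ldots,z$. By (11),

$$P(Y>z)=\prod_{i=1}^z\Big(1-\frac2{h-z+2i}\Big)=\frac{h-z}{h+z}.$$

Therefore

$$J(h)=\sum_{z=0}^{h-1}\frac{h-z}{h+z}\le1+h\int_0^1\frac{1-t}{1+t}\,dt=1+(2\ln2-1)h .$$

For $h>n/2$ use $J(h)\le h$. The sums $\sum_ha_h$ and $\sum_{h>n/2}ha_h$ are bounded in $n$. Hence

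$$\sum_hha_h=2\ln n+O(1),\qquad\sum_ha_hJ(h)\le(2\ln2-1)\,2\ln n+O(1).$$

Let first $c\to0$ and then $n\to\infty$. ∎

## 6. Examples

(a) *Search for the lowest price.* A buyer sees independent prices from an arbitrary unknown distribution $G$ on $[0,\infty)$, and pays a fixed $c>0$ for each quotation after the first. Then, with or without recall,

$$\inf_\pi\sup_G\frac{W(\pi,G)}{V^G}=K^*=1.4776\ldots,\qquad \inf_\pi\sup_G\frac{W(\pi,G)}{U^G}=\frac e{e-1},$$

where the point mass at zero is excluded. Rule (4) with $\alpha=\alpha^*$ attains the first value, and the policy of Theorem 1(c) attains the second.

For the upper bounds, note that the proofs of Lemmas 1 and 2 apply unchanged to independent prices with any distribution $G$, even one of infinite mean. For the lower bounds, rescale the examples of Theorem 1(d), keeping $c$ fixed and letting the high price grow.

Recall is of no use in those examples, or to the prophet. It does not lower $V^G$ either, since $cn+\min\{C(x_0),\ldots,C(x_n),z_1\}$ is also a submartingale. It follows that, under any prior, learning the price distribution in advance saves at most the fraction $1-1/K^*=0.323\ldots$ of the Bayes cost.

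(b) *The original game.* In the game of Horiguchi and Piunovskiy (2013), an attempt costs $c(0)$ and fails with unknown probability $\eta$, while giving up costs $C(0)$. Put $m=(1-\eta)C(0)/c(0)$. By (3) and Lemma 1, $\pi_\alpha$ costs $C(0)w_\alpha(m)$. The informed cost is $C(0)v(m)$.

Let $c(0)/C(0)\to0$. Giving up at once then has an unbounded worst ratio. Their Bayes policy for the uniform prior spends nearly $C(0)$ before giving up, so its ratio at $\eta=1$ tends to 2. The policy $\pi_{\alpha^*}$ gives up after spending about $0.478\,C(0)$, and its ratio never exceeds $1.478$.

(c) *Shutting down a running system.* A production line in steady operation must be stopped for an overhaul. Each period of delay costs $c$, and the cost of stopping depends on the work in progress. The policy of Theorem 3 needs to observe only this cost.

The cost sequence need not even be Markov. For constant $c$, the clock is an independent Poisson process, so $X$ is stationary whenever the sequence is. Stationarity of $X$ is the only property of the law used in the proof of Theorem 3(a). Hence the factor $e$ also holds when the true state of the line is hidden.
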